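# Order statistics and the tail index from finitely many values of the empirical characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Take a sample of size $n$ from a density with regularly varying tails and tail index $0<\alpha<2$. Suppose that only the exact values of the real part of its empirical characteristic function at $h,2h,\dots,mh$ are kept, where $\log^2n\le m=o(n)$. On a fine grid, these values determine the $sm$ largest order statistics of the folded sample with exponentially small error if $s<\Gamma(\frac{1+\alpha}2)/\{\sqrt\pi\,\Gamma(1+\frac\alpha2)\}$, and no procedure does so for larger $s$. We find the exact error exponent, and an explicit critical mesh from which the threshold is zero. We also find the local minimax rate for estimating $\alpha$ from these values over Hall–Welsh classes, provided bias does not dominate at the lowest frequency. Up to the limit set by the full sample, the effective sample size is $m^{1+\alpha}+n(mh)^\alpha$, against $n(mh)^\alpha$ for log-log regression.

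**MSC 2020 subject classifications:** Primary 62G32; secondary 62C20, 62G30, 31A15.

**Keywords and phrases:** Tail index, empirical characteristic function, order statistics, minimax rate, logarithmic potential.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with law $F$, whose tail sum

$$H(x)=P(|X|>x)$$

is regularly varying with index $-\alpha$, written $H\in RV_{-\alpha}$. Throughout, $0<\alpha<2$. The real part of the empirical characteristic function (ERCF) is $U_n(t)=n^{-1}\sum_i\cos(tX_i)$. For a mesh $h=h_n>0$ and an integer $m=m_n$, put

$$\mathbf U=\big(U_n(h),U_n(2h),\dots,U_n(mh)\big).\tag{1}$$

Jia, Taufer and Dickson [12], building on Pitman [15] and Welsh [19], estimate $\alpha$ by regressing $\log(1-U_n(jh))$ on $\log(jh)$, with $h=n^{-1/2}$. They present the method as one that draws on the whole sample, in contrast with estimators such as Hill's [10], which use upper order statistics. The sample enters only through $\mathbf U$, however. This paper asks how much of the sample $\mathbf U$ retains.

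We give two answers. First, on a fine grid $\mathbf U$ determines a fixed proportion of the $m$ largest order statistics almost exactly, once the sample is folded to account for aliasing. We find this proportion and the exponent of the smallest possible error. Second, for estimating $\alpha$ under a second order condition, $\mathbf U$ is worth

$$k=m^{1+\alpha}+n(mh)^\alpha\tag{2}$$

upper order statistics, until the full-sample rate is reached. The least squares estimator of [12] has fluctuations of order $\{n(mh)^\alpha\}^{-1/2}$, so it reflects only the second term. The first term does not depend on $h$ and survives however close to the origin the grid is placed.

For a fully observed sample, the optimal rate for $\alpha$ is due to Hall and Welsh [9]. Refinements are in Drees [6], Novak [14] and Carpentier and Kim [5]. Feuerverger and McDunnough [7] show that, in regular parametric models, a sufficiently fine and long grid of frequencies loses arbitrarily little information. We know of no earlier lower bound for the tail index that measures the loss caused by keeping only (1).

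Our first problem amounts to locating the roots of a real-rooted polynomial of degree $n$ from its first $m$ coefficients. Anari et al. [1] obtain nearly matching worst-case bounds for the largest root, with relative error $O(m^{-2}\log^2n)$ when $m>\log n$. Kuijlaars [13] describes the eigenvalues found by the Lanczos method when the number of steps is proportional to the dimension, using the constrained equilibrium problem of Rakhmanov [16]. We borrow from that theory the use of mixtures of equilibrium measures and of Green functions; see also Buyarov and Rakhmanov [4] and Beckermann and Kuijlaars [2]. Our lower bound applies to every procedure, holds with probability tending to one, and matches the upper bound in the exponent.

Section 2 treats order statistics and Section 3 the tail index. Section 4 gives examples, Section 5 concludes, and Section 6 contains the proofs.

## 2. Recovery of order statistics

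### 2.1. Recovery strategy

The vector $\mathbf U$ depends on the data only through the *folded sample*

$$W_i=\frac2h\Big|\sin\frac{hX_i}2\Big|\le\min(|X_i|,2/h),$$

whose order statistics we write as $W_{(1)}\ge\dots\ge W_{(n)}$. If $T_j$ is the Chebyshev polynomial of degree $j$, then

$$\cos(jhX_i)=T_j(1-h^2W_i^2/2).\tag{3}$$

Knowing $\mathbf U$ is therefore the same as knowing the power sums $\sum_iW_i^{2j}$, $1\le j\le m$.

Call a vector in $\mathbb R^n$ *compatible* if it gives the same $\mathbf U$ as the sample, and denote its folded order statistics by $\tilde W_{(j)}$. Our strategy is to report those of any compatible vector. A measurable choice is to report, for each $j$, the largest compatible value of $\tilde W_{(j)}$.

Define $a=a_n$ by $nH(a)=m$. In this section we assume:

**(A1)** On some half-line, $|X|$ has a density $f\in RV_{-\alpha-1}$, with $0<\alpha<2$.

**(A2)** $\log^2n\le m=o(n)$ and $ha\to\theta\in[0,\infty)$.

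We call the grid *fine* if $\theta=0$. Put $w_\theta(x)=(2/\theta)|\sin(\theta x/2)|$ and $w_0(x)=x$. Let $\sigma$ be the image of the measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$ under $x\mapsto w_\theta(x)^2$. It lives on $(0,R)$, where $R=4/\theta^2\le\infty$, and it is the limiting intensity of the points $(W_i/a)^2$, divided by $m$. Define

$$V(b)=\int_b^R\sqrt{\frac y{y-b}}\;\sigma(dy),\qquad \theta_c=\pi\big\{2\alpha(1-2^{-1-\alpha})\zeta(1+\alpha)\big\}^{-1/\alpha},$$

where $0<b<R$ and $\zeta$ is Riemann's zeta function. Let $\omega_r$ be the arcsine law on $[0,r]$.

**Lemma 2.1.** *The function $V$ is continuous and decreases strictly from $\infty$ to $(\theta/\theta_c)^\alpha$. Let $r(v)$ be its inverse, with $r(v)=R$ for $v\le(\theta/\theta_c)^\alpha$. Then*

$$\sigma=\int_0^\infty\omega_{r(v)}\,dv.\tag{4}$$

For $s>0$, define $y(s)$ by $\sigma\big((y(s),R)\big)=s$, and set

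$$\kappa=\sigma\big((r(1),R)\big),\qquad I(s)=2\int_0^1\operatorname{arcosh}\sqrt{\max\{1,\;y(s)/r(v)\}}\;dv.\tag{5}$$

Then $I(s)>0$ exactly when $s<\kappa$, and $\kappa>0$ exactly when $\theta<\theta_c$. On a fine grid these quantities reduce to

$$\kappa=\kappa_0:=\frac{\Gamma(\frac{1+\alpha}2)}{\sqrt\pi\,\Gamma(1+\frac\alpha2)},\qquad I(s)=2\int_{s/\kappa_0}^1\operatorname{arcosh}\big\{(\kappa_0v/s)^{1/\alpha}\big\}\,dv\quad(s<\kappa_0).\tag{6}$$

### 2.2. Properties of the recovery

**Theorem 2.2.** *Assume (A1) and (A2). Let $0<s<\kappa$ and $\epsilon>0$. With probability tending to one, every compatible vector satisfies*

$$\max_{j\le sm}\Big|\frac{\tilde W_{(j)}}{W_{(j)}}-1\Big|\le e^{-m(I(s)-\epsilon)}.$$

Neither the threshold nor the exponent can be improved, even when $F$ is known.

**Theorem 2.3.** *Assume (A1) and (A2). Let $s>0$ and $\epsilon>0$. For any sequence $\hat W$ of measurable functions of $\mathbf U$, which may depend on $F$,*

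$$P\Big(\Big|\frac{\hat W}{W_{(\lfloor sm\rfloor)}}-1\Big|\le e^{-m(I(s)+\epsilon)}\Big)\to0.$$

Thus $W_{(\lfloor sm\rfloor)}$ can be recovered with an error exponentially small in $m$ if and only if $s<\kappa$. When $\theta\ge\theta_c$, this is impossible for every $s>0$.

**Remark 2.4.** If also $nH(1/h)\to0$, then $\theta=0$ and, with probability tending to one, $h\max_i|X_i|\le1$. The folding can then be undone by $|X_i|=(2/h)\arcsin(hW_i/2)$. For $s<\kappa_0$, every Hill estimator based on at most $sm$ of the largest $|X_i|$ is therefore a function of $\mathbf U$, up to an exponentially small error.

## 3. Estimation of the tail index

### 3.1. Estimation strategy

Fix $\rho>0$ and $K>1$. Following Hall and Welsh [9], let $\mathcal F(\alpha)$ consist of the laws for which $|X|$ has a density $f$ on $[1,\infty)$ satisfying

$$|f(x)-C_Fx^{-\alpha-1}|\le Kx^{-\alpha-1-\rho\alpha}\quad\text{for some }C_F\in[1/K,K].\tag{A3}$$

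Write $\alpha_F$ for the tail index of $F$. The optimal full-sample rate is $k_0^{-1/2}$, where $k_0=n^{2\rho/(2\rho+1)}$.

The estimator first extends the ERCF beyond the observed grid by Gauss quadrature [8], as in Krylov approximation of the matrix exponential [11]. It then takes differences, which cancel the leading even powers of $t$, and forms a two-point slope as in [19].

**Algorithm 1**

1. Put $d=\lfloor m/2\rfloor$. Let $q$ minimize $n^{-1}\sum_iq(W_i^2)^2$ over monic polynomials of degree $d$, and call the minimum $G^{4d}$. If the minimum is zero, take the monic polynomial of least degree vanishing at all $W_i^2$, times a power of the variable. Set $t_{\max}=\min\{1,d/(2G)\}$.
2. Let $\mathcal R_j(y)$ be the remainder of $T_j(1-h^2y/2)$ on division by $q(y)^2$. Put $\hat U(jh)=n^{-1}\sum_i\mathcal R_j(W_i^2)$ for $j\ge0$.
3. With $p=\lceil1+\rho\rceil$, write $(1-\cos x)^p=\sum_{l=0}^pc_l\cos(lx)$, and put $\hat\Psi(t)=\sum_lc_l\hat U(lt)$.
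4. Let $\hat t$ be the first of the points $t=h,2h,4h,8h,\dots$ at which $n\hat\Psi(t)\ge k_0$ or $4pt>t_{\max}$.

The estimate is

$$\hat\alpha=\log_2\{\hat\Psi(2\hat t)/\hat\Psi(\hat t)\},\tag{7}$$

with an arbitrary value when this is undefined. All polynomials summed over the sample have degree at most $m$, so $\hat\alpha$ is a function of $\mathbf U$. It uses $\rho$, but not $\alpha$ or $K$.

### 3.2. Properties of $\hat\alpha$

Let $\mathcal F_n$ be the union of the classes $\mathcal F(\alpha')$ over $|\alpha'-\alpha|\le1/\log n$. With $k$ as in (2), put

$$\varepsilon_n=\min(k,k_0)^{-1/2}.$$

**Theorem 3.1.** *Suppose $0<\alpha<2$, $K>2/\alpha$, $\log^2n\le m\le n$ and $nh^\alpha\le k_0$. Then*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F_n}P_F\big(|\hat\alpha-\alpha_F|>C\varepsilon_n\big)=0.$$

**Theorem 3.2.** *Under the same assumptions, there is $c>0$ such that*

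$$\liminf_{n\to\infty}\;\inf_{\tilde\alpha}\sup_{F\in\mathcal F_n}P_F\big(|\tilde\alpha-\alpha_F|\ge c\varepsilon_n\big)\ge\tfrac14,$$

*where the infimum is over all measurable functions of $\mathbf U$.*

The condition $nh^\alpha\le k_0$ says that, at the lowest frequency, the bias $h^{\rho\alpha}$ does not exceed the noise level $(nh^\alpha)^{-1/2}$. No lower bound on $h$ is imposed. In particular, the full-sample rate is attained on every sufficiently fine grid once $m\ge k_0^{1/(1+\alpha)}$. The requirement $nh^\alpha\to\infty$ used in [12] is thus not needed for estimation from $\mathbf U$.

## 4. Examples

### 4.1. Cauchy-type tails

For $\alpha=1$, the identity $\sum_{l\in\mathbb Z}(\phi+2\pi l)^{-2}=1/\{4\sin^2(\phi/2)\}$ gives $\sigma\big((y,R)\big)=(1/y-\theta^2/4)^{1/2}$ and $V(b)=\pi/(2\sqrt b)$. Hence

$$\theta_c=\frac4\pi,\qquad\kappa=\Big(\frac4{\pi^2}-\frac{\theta^2}4\Big)_+^{1/2}.$$

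On a fine grid $\kappa=2/\pi$, and $I(s)=2\{\operatorname{arcosh}(1/u)-\sqrt{1-u^2}\}$ for $u=\pi s/2<1$. For comparison, $\kappa_0$ is about $0.763$ at $\alpha=1/2$ and $0.556$ at $\alpha=3/2$.

### 4.2. The grid $t_j=j/\sqrt n$

Take $h=n^{-1/2}$ and $m=\lfloor n^\delta\rfloor$ with $0<\delta<1/2$, as in [12], and assume (A3). Then

$$k\asymp n^{\delta(1+\alpha)}+n^{1-\alpha/2+\alpha\delta}.$$

The first term dominates exactly when $\delta>1-\alpha/2$, which is also the condition for the grid to be fine. With the value $\delta=0.45$ used in [12], this holds for every $\alpha>1.1$.

For a comparison of rates, let $\alpha=1.8$, $\delta=0.3$ and $\rho=3$. The normalization in Theorem 2.6 of [12] gives least squares fluctuations of order $n^{-0.32}$, before bias is counted. From the same $m$ numbers, (7) attains $n^{-0.42}$, and this rate is optimal.

## 5. Conclusions

Under (A1) and (A2), the ERCF on a fine grid determines about $\kappa_0m$ folded upper order statistics to exponential accuracy. Aliasing destroys this property at the critical value $\theta_c$. Under the assumptions of Section 3, the information about $\alpha$ is measured by (2), which can greatly exceed both the number of recovered observations and the effective sample size of the regression.

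All results concern exact values of $\mathbf U$. We make no claim about rounded values, and Theorem 2.2 does not provide an efficient way to find a compatible vector.

## 6. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Karamata's theorem and Potter's bounds are in [3].

*Proof of Lemma 2.1.* If $\theta=0$, the substitution $y=bu^{-2/\alpha}$ gives

$$V(b)=b^{-\alpha/2}\int_0^1(1-u^{2/\alpha})^{-1/2}du=b^{-\alpha/2}/\kappa_0.$$

This also yields (6).

If $\theta>0$, put $y=R\sin^2(\phi/2)$ with $0<\phi<\pi$. In this variable $\sigma$ has density

$$\mu(\phi)=\alpha\theta^\alpha\sum_{l\in\mathbb Z}|\phi+2\pi l|^{-\alpha-1}.$$

This function is strictly convex on $(0,2\pi)$ and symmetric about $\pi$, so it decreases strictly on $(0,\pi]$. Since $d\phi=dy/\sqrt{y(R-y)}$,

$$V(b)=\int_0^1\frac{\mu\big(\phi(b+(R-b)u)\big)}{\sqrt{u(1-u)}}\,du.$$

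Thus $V$ is continuous and strictly decreasing, with $V(R-)=\pi\mu(\pi)=(\theta/\theta_c)^\alpha$. Also $V(b)\ge\sigma((b,R))\to\infty$ as $b\to0$.

In both cases, $\int_{y>b}\sqrt{y/(y-b)}\,\omega_r(dy)=\mathbf 1\{r>b\}$, so the two sides of (4) have the same transform $V$. The transform determines the measure, because Tonelli's theorem gives

$$\int_x^R\frac{\sqrt x\,V(b)}{b\sqrt{b-x}}\,db=\pi\,\sigma\big((x,R)\big).\qquad\square$$

### 6.1. Proofs for Section 2.2

Put $y_i=(W_{(i)}/a)^2$ and $Y=(W_1/a)^2$.

**Lemma 6.1.** *Assume (A1) and (A2).*

*(a) The measures $m^{-1}\sum_i\log(1+y_i)\delta_{y_i}$ converge weakly on $(0,\infty)$, in probability, to the finite measure $\log(1+y)\sigma(dy)$. In particular, $y_{\lfloor sm\rfloor}\to y(s)$.*

*(b) Uniformly on compact subsets of $(0,R)$, the density of $Y$ is $(m/n)(1+o(1))$ times that of $\sigma$.*

*(c) Fix $c>0$. With probability tending to one, the numbers $\log y_i$ with $y_i\ge c$ are at least $m^{-5}$ apart, and every interval of length $\tau\in[1/m,1]$ contains at most $Cm\sqrt\tau$ of them.*

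*Proof.* By Chebyshev's inequality, $m^{-1}\sum_i\delta_{|X_i|/a}$ converges vaguely on $(0,\infty)$, in probability, to $\alpha x^{-\alpha-1}dx$. Moreover $w_{ha}\to w_\theta$ locally uniformly, and $w_{ha}(x)\le x$. As $0<\alpha<2$, Karamata's theorem shows that the terms with $|X_i|/a\notin[\epsilon,1/\epsilon]$ make an expected contribution to $m^{-1}\sum_i\log(1+X_i^2/a^2)$ whose upper limit tends to zero with $\epsilon$. This proves (a).

The variable $X^*=\operatorname{dist}(X,2\pi h^{-1}\mathbb Z)$ has density $\sum_lf(|x+2\pi l/h|)$ at large $x\le\pi/h$. For $l\ne0$ we have $|x+2\pi l/h|\ge(2|l|-1)x$. By Potter's bounds, the $l$-th term is therefore at most $C|l|^{-1-\alpha/2}f(x)$. Since $xf(x)\sim\alpha H(x)$, dominated convergence and a change of variable give (b).

The same bound shows that $\log X^*$ has density at most $Cm/n$ above $\log(a\sqrt c)$. As a function of $\log Y$, the variable $\log X^*$ is uniformly Hölder of order $1/2$ on intervals of length at most one. Hence $\log Y$ falls in a subinterval of $[\log c,\infty)$ of length $\tau\le1$ with probability at most $C(m/n)\sqrt\tau$.

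The mean number of points $y_i\ge c$ is $O(m)$. The mean number of pairs of them at logarithmic distance below $m^{-5}$ is thus $O(m^{-1/2})$. The counting bound follows from Chernoff's inequality for the number of neighbours of each such point, and a union bound over the points and over dyadic $\tau$. $\square$

By the subsequence principle, we may argue along a subsequence on which (a) and (c) hold almost surely. Define

$$D(z)=\prod_{i=1}^n(1-y_i/z),\qquad\Omega(z)=\int\log|1-y/z|\,\sigma(dy).$$

The function $\Omega$ is continuous on $\mathbb C\setminus\{0\}$, since the density of $\sigma$ is locally in $L^{3/2}$ away from zero.

**Lemma 6.2.** *Fix $c>0$, and let $\Delta(z)=\min\{1,\min_i|1-y_i/z|\}$. Uniformly for $|z|\ge c$,*

$$\log|D(z)|\ge m\Omega(z)+\log\Delta(z)-o(m).$$

*Proof.* Fix $0<\epsilon<1/4$. The functions $y\mapsto\log\max(|1-y/z|,\epsilon)$, $|z|\ge c$, are locally equicontinuous and bounded in modulus by $C_\epsilon\log(1+y)$. By Lemma 6.1(a), their sums over the sample are at least $m\Omega(z)-o(m)$, uniformly in $z$.

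Removing the truncation from the smallest factor costs at most $-\log\Delta(z)$. By Lemma 6.1(c), every other factor has modulus at least $m^{-5}/4$, and removing the truncation from these costs at most

$$\int_{m^{-5}/4}^\epsilon Cm\sqrt{\max(\tau,1/m)}\,\frac{d\tau}\tau\le C\big(m\sqrt\epsilon+\sqrt m\log m\big).\tag{8}$$

Now let $\epsilon\to0$. $\square$

We use the Green function of the complement of $[0,r]$ (see [17]),

$$g_r(z)=\int\log|z-y|\,\omega_r(dy)-\log(r/4).$$

It is continuous, nonnegative and nonincreasing in $r$. It vanishes on $[0,r]$ and equals $2\operatorname{arcosh}\sqrt{z/r}$ for real $z>r$.

Put $\Phi(z)=\int_0^1g_{r(v)}(z)\,dv$. Then $\Phi$ is continuous, vanishes on $[0,r(1)]$ and is nondecreasing on $[0,\infty)$. It satisfies $\Phi(z)\ge\Phi(|z|)$ and $\Phi(y(s))=I(s)$. By (4),

$$\Omega(z)-\Phi(z)=-\log|z|+\int_0^1\log\frac{r(v)}4\,dv+\int_1^\infty\!\!\int\log|1-y/z|\,\omega_{r(v)}(dy)\,dv.\tag{9}$$

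So $\Omega-\Phi$ is harmonic off $[0,r(1)]$, and it equals $-\log|z|+O(1)$ at infinity.

*Proof of Theorem 2.2.* Take any sequence of compatible vectors, with corresponding $\tilde y_i$ and $\tilde D$. Since the first $m$ power sums agree,

$$\tilde D(z)-D(z)=O(z^{-m-1}),\qquad z\to\infty.\tag{10}$$

*Step 1: the negative axis.* Let $d=\lfloor m/2\rfloor$ and $q(y)=\prod_{i\le d}(1-y/y_i)$. Then $\sum_iq(\tilde y_i)^2=\sum_iq(y_i)^2\le n$. For $x>0$, the function

$$y\mapsto\frac{1-q(y)^2/q(-x)^2}{x+y}$$

is a polynomial of degree less than $m$, so it has the same sum over both samples. Consequently

$$\Big|\frac d{dx}\log\frac{\tilde D(-x)}{D(-x)}\Big|=\Big|\sum_i\frac1{x+\tilde y_i}-\sum_i\frac1{x+y_i}\Big|\le\frac n{x\,q(-x)^2}\le\frac n{x(1+x/C)^d}.$$

The last step uses $y_i\le C$ for $i>d/2$. Integrating from $x$ to infinity and using $m\ge\log^2n$, we find $\log\{\tilde D(-x)/D(-x)\}\to0$. Hence $m^{-1}\log\tilde D(-x)\to\Omega(-x)$ for every $x>0$.

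*Step 2: a bound in the plane.* The functions $m^{-1}\log\tilde D$ are analytic off $[0,\infty)$. Their real parts are locally uniformly bounded above on $\mathbb C\setminus\{0\}$, because $|\tilde D(z)|\le\tilde D(-|z|)$. By Step 1 and Vitali's theorem, they converge off $[0,\infty)$ to $\int\log(1-y/z)\,\sigma(dy)$.

The subharmonic functions $m^{-1}\log|\tilde D|$ thus converge almost everywhere to the continuous function $\Omega$. The submean inequality over small discs gives

$$\log|\tilde D|\le m\Omega+o(m)\quad\text{locally uniformly on }\mathbb C\setminus\{0\}.\tag{11}$$

The same holds for $D$.

*Step 3: the maximum principle.* Since $s<\kappa$, we have $y(s)>r(1)$. Let $0<4\epsilon<I(s)$. Choose an ellipse with foci $0$ and $r(1)$, contained in $\{|z|<y(s)\}$, on which $\Phi\le\epsilon$. By (9) and (10), the function

$$\log|\tilde D-D|-m(\Omega-\Phi)$$

is subharmonic outside the ellipse (or identically $-\infty$) and tends to $-\infty$ at infinity. By (11), it is eventually at most $2\epsilon m$ on the ellipse. Outside the ellipse, therefore,

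$$|\tilde D-D|\le\exp\{m(\Omega-\Phi+2\epsilon)\}.\tag{12}$$

*Step 4: counting zeros.* Put $\eta=e^{-m(I(s)-4\epsilon)}$, and consider the circles $|z|=y_j(1\pm\eta)$ for $j\le sm$. They eventually lie outside the ellipse. Uniformly on these circles, $\Phi\ge I(s)-o(1)$, and $\Delta\ge\eta/2$ by Lemma 6.1(c). Lemma 6.2 and (12) give

$$|\tilde D-D|/|D|\le e^{-2\epsilon m+o(m)}<1.$$

By Rouché's theorem, $D$ and $\tilde D$ have equally many zeros outside each circle. Exactly $j-1$ of the $\tilde y_i$ therefore exceed $y_j(1+\eta)$, and exactly $j$ exceed $y_j(1-\eta)$. Hence $|\tilde y_j/y_j-1|\le\eta$. Since $\epsilon$ and the sequence of compatible vectors were arbitrary, the theorem follows. $\square$

*Proof of Theorem 2.3.* Changing the constant term of a monic polynomial of degree $m+1$ preserves the first $m$ power sums of its roots, a fact also used in [1]. We apply it to a suitable subsample and show that the resulting map almost preserves probability. Write $j=\lfloor sm\rfloor$.

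*Step 1: the profile of the subsample.* We construct a compact interval $J\subset(0,R)$, with $\sigma(J)>1$ and $y(s)$ in its interior, and a probability measure $\lambda\le\sigma$ on $J$. Its potential $\Lambda(y)=\int\log|y-u|\,\lambda(du)$ will satisfy

$$\Lambda(y(s))-\min_J\Lambda\le I(s)+\epsilon.\tag{13}$$

Start from $\int_\gamma^{1+\gamma}\omega_{r(v)}dv$, which has bounded support and is dominated by $\sigma$. Its potential is a constant plus $\int_\gamma^{1+\gamma}g_{r(v)}dv$. The latter function is nonnegative, and its value at $y(s)$ is below $I(s)+\epsilon/2$ for small $\gamma>0$.

Next, remove the mass in $[0,\gamma']$ and, if $R<\infty$, in $[R-\gamma',R]$, and spread it uniformly over $[\gamma',2\gamma']$. This mass is $O(\sqrt{\gamma'})$. The new density on $[\gamma',2\gamma']$ is $O(\gamma'^{-1/2})$, while that of $\sigma$ is at least $c\gamma'^{-1-\alpha/2}$. The potential changes by $O(\sqrt{\gamma'}\log(1/\gamma'))$, uniformly on bounded sets. A small $\gamma'$ thus gives the required $\lambda$ and $J$.

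*Step 2: conditioning.* Divide $J$ into equal cells of length asymptotic to $m^{-6}$. By Lemma 6.1(b), the conditional law of $Y$ in each cell is a mixture in which the uniform law has a common weight $1-o(1)$. Call an observation in $J$ *regular* if it comes from the uniform component.

Condition on the observations outside $J$, on the cells of those in $J$, and on which are regular. With probability tending to one, the occupied cells contain one point each, so they determine the ranks. The point $y_j$ is then regular with probability tending to one, and only $o(m)$ points in $J$ are not regular.

Among the sets of $m+1$ regular points containing $y_j$, select one for which the empirical law of the cell centres is closest to $\lambda$ in Lévy distance. This distance tends to zero, by Lemma 6.1(a), $\lambda\le\sigma$ and $\sigma(J)>1$. Condition also on all unselected observations. The selected vector $u=(u_0,\dots,u_m)$, with $u_0=y_j$, is now uniform on a cube $B$.

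Let $q_u(y)=\prod_i(y-u_i)$. The spacing and counting bounds of Lemma 6.1(c) persist, up to constants, when points move within their cells. Truncating the logarithm and using (8), we obtain, uniformly in $u\in B$ and $i$,

$$|q_u(y)|=|y-u_i|\exp\{m\Lambda(u_i)+o(m)\}\qquad\text{for }|y-u_i|\le m^{-8}.\tag{14}$$

*Step 3: moving the roots.* Put $t^*=\exp\{m(\min_J\Lambda-\epsilon)\}$. The polynomial $q_u$ changes sign at each $u_i$. By (14), for $0\le t\le t^*$ the polynomial $q_u-t$ therefore has a root within $e^{-\epsilon m/2}$ of each $u_i$. Let $S_t(u)$ be the vector of these roots.

The map $S_t$ is injective on $B$. The Jacobian of the map from roots to coefficients is, up to sign, the Vandermonde determinant, and subtracting $t$ is a translation of the coefficients. So, uniformly in $u$ and $t$,

$$|\det S_t'(u)|=\prod_{i<l}\frac{|u_i-u_l|}{|S_t(u)_i-S_t(u)_l|}=1+o(1).$$

All the sets $S_t(B)$ lie in one cube of volume $(1+o(1))|B|$.

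*Step 4: disjoint images.* Put $\hat y=(\hat W/a)^2$, $\eta=e^{-m(I(s)+3\epsilon)}$ and

$$A=\{u\in B:|\hat y-u_0|\le\eta\}.$$

Suppose $S_t(u)=S_{t'}(u')$ with $u,u'\in A$. Then $q_u-q_{u'}=t-t'$, so $u$ and $u'$ give the same $\mathbf U$ and the same $\hat y$. It follows that $|u_0-u_0'|\le2\eta$. By (13) and (14),

$$|t-t'|=|q_u(u_0')|\le t^*e^{-\epsilon m+o(m)}.$$

The sets $S_{lt^*/m}(A)$, $1\le l\le m$, are therefore eventually disjoint, and $|A|/|B|\le(1+o(1))/m$. Averaging over the conditioning proves the theorem with $4\epsilon$ in place of $\epsilon$. $\square$

### 6.2. Proofs for Section 3.2

**Lemma 6.3.** *In Algorithm 1, $G\le(W_{(1)}\cdots W_{(d)})^{1/d}$, and $|\hat U(t)-U_n(t)|\le e^{-4d}$ for all $t=jh\le t_{\max}$.*

*Proof.* The first bound follows by trying the polynomial $\prod_{i\le d}(y-W_{(i)}^2)$.

The zeros of $q$ lie in $[0,4/h^2]$, since projecting a zero onto this interval decreases $|q|$ there. The classical bound [18]

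$$\max_{[-1,1]}|T_j^{(l)}|\le\frac{j^{2l}}{1\cdot3\cdots(2l-1)}$$

shows that the $l$-th derivative of $T_j(1-h^2y/2)$ is at most $l!\,t^{2l}/(2l)!$ in modulus on that interval. The remainder $\mathcal R_j$ is the Hermite interpolant at the zeros of $q^2$. By (3) and the interpolation error formula,

$$|\hat U(t)-U_n(t)|\le\frac{(tG)^{4d}}{(4d)!}\le\Big(\frac{etG}{4d}\Big)^{4d}\le(e/8)^{4d}\le e^{-4d}.\qquad\square$$

*Proof of Theorem 3.1.* All bounds are uniform over $\mathcal F_n$. Put $v(t)=nt^{\alpha_F}$ and $a'=(n/m)^{1/\alpha_F}$. The sum $\sum_i\log_+(|X_i|/a')$ has mean and variance $O(m)$. By Lemma 6.3, with probability tending to one, $G\le\min(Ca',2/h)$. Since $|\alpha_F-\alpha|\le1/\log n$, we then have

$$v(t_{\max})\ge c\min(n,k),\qquad v(h)\le Ck_0.\tag{15}$$

Let $\Psi_n(t)=n^{-1}\sum_i(1-\cos tX_i)^p$ and $\Psi=E\Psi_n$. For large $n$ we have $2ph\le t_{\max}$, so the stopping rule ensures $2p\hat t\le t_{\max}$. Lemma 6.3 gives $n|\hat\Psi-\Psi_n|\le1$ at every point used by the algorithm.

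Because $2p>\alpha_F(1+\rho)$, assumption (A3) gives, as $t\to0$,

$$\Psi(t)=C_F\,t^{\alpha_F}\{1+O(t^{\rho\alpha_F})\}\int_0^\infty\frac{(1-\cos x)^p}{x^{1+\alpha_F}}dx,\qquad\operatorname{Var}\Psi_n(t)\le\frac{2^p\Psi(t)}n.\tag{16}$$

Apply Chebyshev's inequality at the points $t=2^lh$ and sum the geometric series. With probability tending to one, $n\Psi_n(t)<k_0-1$ at all such points with $v(t)\le ck_0$, and $n\Psi_n(t)>k_0+1$ at the first one with $v(t)\ge Ck_0$. Together with (15), this gives

$$c\min(k,k_0)\le v(\hat t)\le v(2\hat t)\le Ck_0.$$

Over the points $2^lh$ in this range, (16) yields

$$E\max_t\big(\Psi_n(t)/\Psi(t)-1\big)^2\le\sum_tC/v(t)\le C\varepsilon_n^2.$$

On the same range, $t^{\rho\alpha_F}\le C(k_0/n)^\rho=Ck_0^{-1/2}$, and the relative extrapolation error is $O(\varepsilon_n^2)$. Substitution in (7) completes the proof. $\square$

For the lower bound, we show that the randomness of the larger observations hides a change in the smaller ones. Put $M=4m+2$ and $\psi(y)=(y,y^2,\dots,y^m)$. Let $b(z)=4\cos^2(2\pi z)\mathbf 1\{|z|\le1/4\}$, a density with finite Fisher information.

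**Lemma 6.4.** *Let $A\subset\{2,\dots,M\}$ satisfy*

$$\sum_{2\le j\le M,\ j\notin A}j^{-2}\le\frac1{2M}.\tag{17}$$

*For $j\in A$, let $N_j\ge1$, and let $Z_{jl}$, $l\le N_j$, be independent with densities $b(\cdot-j)$. Put $S=\sum_{j,l}\psi(Z_{jl}^2)$. There is an absolute constant $C$ such that, for large $m$ and $0\le y\le1$,*

$$d_{TV}\big(S,S+\psi(y)\big)\le Cy\Big(\sum_{j\in A}\frac1{j^6N_j}\Big)^{1/2}.$$

*Proof.* Condition (17) implies $|A|\ge2m$. Fix $\xi\in[0,1]$. For complex $z=(z_j)_{j\in A}$ with $|z_j-j|\le1/3$, define the Lagrange coefficients

$$\ell_i(z)=\prod_{j\in A\setminus\{i\}}\frac{z_j^2-\xi}{z_j^2-z_i^2},\qquad i\in A.$$

For the complete set of integer nodes,

$$\prod_{j\le M,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(M!)^2}{(M-i)!\,(M+i)!}\le2e^{-i^2/(2M)}.$$

Deleting $j=1$ multiplies this by at most $i^2$, and deleting any other $j$ multiplies it by at most $e^{i^2/j^2}$. By (17), $|\ell_i|\le2i^2$ at the centre of the polydisc.

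Throughout the polydisc, for $j\ne i$,

$$|\partial_j\log\ell_i|=\Big|\frac{2z_j(\xi-z_i^2)}{(z_j^2-\xi)(z_j^2-z_i^2)}\Big|\le\frac{Ci^2}{j\,|j^2-i^2|}\le\frac{Ci^3}{j^3},\tag{18}$$

and $|\partial_i\log\ell_i|\le C\sum_{j\ne i}i/|j^2-i^2|$. With the middle bound in (18), the moduli of all these derivatives sum to at most $C_0\log i$, where $C_0$ is absolute. Hence $|\ell_i|\le2i^{2+C_0}$ on the polydisc.

Fix an integer $\nu\ge C_0+7$, and let $L$ be the largest odd integer not exceeding $m/\nu$. The formula

$$Q(z^2)=\Big(\frac{\sin\{L\arcsin(z/(2M))\}}{Lz/(2M)}\Big)^\nu$$

defines a polynomial $Q$ of degree at most $m$, with $Q(\xi)\ge(2/\pi)^\nu$ and $|Q(z_i^2)|\le Ci^{-\nu}$. Lagrange interpolation is exact for $Q\psi'$, so

$$\psi'(\xi)=\sum_{i\in A}2z_iv_i\,\psi'(z_i^2),\qquad v_i=\frac{Q(z_i^2)\,\ell_i(z)}{2z_iQ(\xi)}.\tag{19}$$

By (18) and Cauchy's estimate in $z_i$, for real $z$ with $|z_j-j|\le1/4$,

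$$|v_i|+|\partial_iv_i|\le Ci^{-6},\qquad|\partial_jv_i|+|\partial_i\partial_jv_i|\le Ci^{-3}j^{-3}\quad(j\ne i).\tag{20}$$

Choose one variable $z_j=Z_{jl_j}$ from each group, and put

$$\Xi=\sum_{i\in A}\Big\{\partial_iv_i+v_i\,\frac{b'}b(z_i-i)\Big\}.$$

Integration by parts gives $E\Xi=0$. By (19), it also gives

$$E\{\psi'(\xi)\cdot\nabla\varphi(S)\}=-E\{\varphi(S)\,\Xi\}\tag{21}$$

for smooth compactly supported $\varphi$. This identity remains true for the average $\bar\Xi$ of $\Xi$ over all choices $(l_j)$.

By (20), replacing $z_j$ by an independent copy changes $\Xi$ by at most $Cj^{-3}$ in $L^2$. Let $s_J^2$ be the variance of the component of $\Xi$ indexed by $J\subset A$ in its Hoeffding decomposition. Then $\sum_{J\ni j}s_J^2\le Cj^{-6}$, and

$$E\bar\Xi^2=\sum_{J\ne\emptyset}\frac{s_J^2}{\prod_{j\in J}N_j}\le\sum_{j\in A}\frac1{N_j}\sum_{J\ni j}s_J^2\le C\sum_{j\in A}\frac1{j^6N_j}.$$

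Apply (21), with $\bar\Xi$, to $\varphi(\cdot+\psi(\xi))$, and integrate over $0\le\xi\le y$. Taking the supremum over $|\varphi|\le1$ proves the lemma. $\square$

*Proof of Theorem 3.2.* Let $N=k_0$ if $k\ge k_0$, and $N=Bk$ otherwise, where $B$ is a large constant. Put $u=(n/N)^{1/\alpha}$ and $\gamma=c_0N^{-1/2}$, with $c_0$ small. Then $u\to\infty$ and $\gamma\log n\to0$, so $u^\gamma\to1$.

Let $F_0$, $F_1$ and $F_*$ have the following densities on $[1,\infty)$, with their remaining mass at zero:

$$f_0(x)=\tfrac\alpha2x^{-\alpha-1},\qquad f_1(x)=f_0(x)(x/u)^{-\gamma},\qquad f_*=\min(f_0,f_1).$$

For large $n$, both $F_0$ and $F_1$ belong to $\mathcal F_n$, with indices $\alpha$ and $\alpha+\gamma$.

We have $0\le1-f_*/f_0\le\gamma\log_+(x/u)$, and $F_0$ has mass $1/2$ at zero. Hence $\chi^2(F_*,F_0)\le C\gamma^2u^{-\alpha}=Cc_0^2/n$. Full samples from $F_0$ and $F_*$ are thus at total variation distance at most $Cc_0$.

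*The case $k\ge k_0$.* This is the Hall–Welsh bound. With $\beta=\rho(\alpha+\gamma)$, we have $f_*=f_1$ above $u$, and on $[1,u]$

$$0\le1-f_*/f_1\le\gamma\log(u/x)\le\gamma\beta^{-1}(u/x)^\beta\le Cc_0x^{-\beta}.$$

So $F_*\in\mathcal F(\alpha+\gamma)$ for small $c_0$, and we use the pair $F_0,F_*$.

*The case $k<k_0$.* We use the pair $F_0,F_1$. It remains to compare the laws of $\mathbf U$ under $F_*$ and $F_1$. Put $Z_i=W_i/u$, so that $\mathbf U$ is equivalent to $\sum_i\psi(Z_i^2)$.

Couple the two samples so that they agree, except that some zeros under $F_*$ become *extra* points in $[1,u]$ under $F_1$. Since $\alpha<2$,

$$E\sum_{\text{extra}}Z_i^2\le2\gamma n\int_1^u(x/u)^2\log(u/x)f_0(x)\,dx\le C\gamma N.\tag{22}$$

Because $k\ge n(mh)^\alpha$, a large $B$ ensures $(M+1)u\le1/h$. On $[0,\pi/h]$, the folding map $x\mapsto w$ satisfies $w\le x\le\pi w/2$ and $dx/dw\ge1$. Under both laws, $Z_i$ therefore has a density of at least $cu^{-\alpha}z^{-\alpha-1}$ on $[1,M+1]$.

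We may thus label the observations so that label $j\in\{2,\dots,M\}$ has probability $c_1u^{-\alpha}j^{-\alpha-1}$ and gives $Z_i$ the density $b(\cdot-j)$. Here $c_1$ depends only on $\alpha$. Let $N_j$ count label $j$, and let $A=\{j:N_j\ge1\}$.

For a binomial count, $P(N_j=0)\le1/EN_j$ and $E(N_j^{-1};N_j\ge1)\le2/EN_j$. Here $EN_j=c_1Nj^{-\alpha-1}$ and $N\ge Bm^{1+\alpha}$, so

$$E\sum_{2\le j\le M,\ j\notin A}j^{-2}\le\frac{CM^\alpha}N\le\frac C{BM},\qquad E\sum_{j\in A}\frac1{j^6N_j}\le\frac CN.\tag{23}$$

Apply Markov's inequality to (22) and (23). For large constants $B$ and $C_1$, with probability at least $3/4$, condition (17) holds together with

$$\sum_{\text{extra}}Z_i^2\le C_1\gamma N,\qquad\sum_{j\in A}\frac1{j^6N_j}\le\frac{C_1}N.$$

Condition on the labels and on all observations without a label in $\{2,\dots,M\}$. On the event just described, apply Lemma 6.4 once for each extra point. By the triangle inequality and translation invariance, the two conditional laws of $\mathbf U$ are at total variation distance at most $C\gamma\sqrt N=Cc_0$. The unconditional distance is at most $1/4+Cc_0$.

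In both cases, a small $c_0$ gives two members of $\mathcal F_n$ whose indices differ by $\gamma\asymp\varepsilon_n$, while the laws of $\mathbf U$ are at total variation distance at most $1/2$. Under one of them, any estimator errs by at least $\gamma/2$ with probability at least $1/4$. $\square$
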